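\documentclass[twocolumn,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Among Transparent Capacity-Sharing Rules, Only Strict Priority Preserves the Stability of All Channel-Wise Certified Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which mechanisms can enforce a convex joint capacity constraint without invalidating stability guarantees obtained channel by channel. We consider all continuous memoryless rules, and all dynamic input realizations on a compact convex state space whose output settles, uniformly in the initial state, under constant commands. Suppose that the steady-state input of each channel depends on the command of some other channel. We prove that, for almost every constant load, there are independent stable linear loops, each certified against saturation by a Zames--Falb multiplier, that have a periodic solution when they share the capacity. A complete classification follows for transparent rules, which leave admissible commands unchanged. All certified loops converge at all strictly feasible constant loads if and only if the channels are served in strict priority. A strictly convex envelope with $m\ge2$ channels admits exactly $m!$ such rules, and for a power budget none of them is Lipschitz. If the channels may drive a common plant, no transparent rule preserves channel-wise stability unless the envelope is a box. For passive loops, with time variation allowed in the loops and the reference, the transparent memoryless rules that preserve tracking are exactly the lexicographic weighted Euclidean projections. An example shows that Euclidean projection can lock two individually stable second-order loops into an attracting full-power limit cycle at zero load.
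\end{abstract}

\section{Introduction}
Feedback loops that draw on one power supply are often designed separately. Each is tuned and certified against saturation as though it owned its actuator. A further mechanism then reduces the commands whenever their combined demand exceeds the joint capacity. One would like the separate certificates to survive this step, so that a loop can be added or replaced without a new analysis of the whole system. This paper determines which mechanisms have that property.

Several mechanisms are in use. Clipping each channel changes the direction of the input, which can be harmful for ill-conditioned plants, and the authors in \cite{doyle,campo} therefore advocated direction-preserving scaling. Safety filters \cite{ames} select the admissible input nearest to the command. Control allocation \cite{johansen} includes both ideas, as well as sequential schemes. Admissibility-preserving input realization (APIR) \cite{kumar1} replaces the static map by a differential equation. The authors in \cite{kumar2} extended it to joint constraints through an anisotropic realization (AJ-APIR), which attenuates the command normal to the capacity boundary and retains its tangential part. They obtained a regional tracking theorem for a backstepping controller designed together with the realization. They also identified the need for a separate stability analysis as a weakness of allocation layers. That observation motivates the present question.

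The available guarantees are sufficient conditions for particular mechanisms. A single saturated loop is commonly certified by a Zames--Falb multiplier \cite{zames}. The same multipliers apply to gradients of convex functions \cite{safonov}, including quadratic programs with fixed constraints \cite{heath}. Euclidean projection is therefore safe when all loops admit one \emph{common} multiplier, which separately designed loops need not do. Quadratic programs have also been built into anti-windup synthesis for a given multivariable plant \cite{adegbege}.

The closest converse results address different questions. The authors in \cite{seiler,kharitenko} start from a discrete-time linear system that fails a multiplier condition and construct a nonlinearity that defeats it. Converse passivity theorems \cite{khong} characterize the systems that are stable with every passive partner. Here the nonlinearity is prescribed and merely continuous, while its partners must be decoupled, linear, time invariant and individually certified. Moreover, at a strictly feasible load the usual rules coincide with the identity near the equilibrium, so linearization reveals nothing. To the best of our knowledge, the stability-preserving sharing rules have not been characterized before.

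Our proofs use several classical ideas. These are multiple-input describing functions \cite{gelb}, the Gaussian correlation identity of \cite{bussgang}, and the justification of harmonic balance by a fixed-point argument \cite{bergen}. Widely separated tones avoid the multiplier phase limitations at low-order harmonics described in \cite{phase}. For passive loops we use a separation argument of the kind that makes diagonal scaling exact for time-varying uncertainty \cite{megretski,shamma}. The two classifications resemble the serial dictatorship and weighted-sum theorems of social choice \cite{satterthwaite,harsanyi}, although neither is used. The contributions are the following.
\begin{itemize}
\item We prove an oscillation theorem for all settling realizations on a compact convex state space. Unless one channel is served independently of the others in steady state, some independent certified linear loops have a nonconstant periodic solution. For a common strict-feedback plant, the same happens unless every channel is served independently (Theorem~\ref{thm:osc}).
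\item For rules that leave admissible commands unchanged, we show that strict priority is necessary and sufficient for convergence of all certified loops at all strictly feasible constant loads. Necessity persists for the steady-state map of a settling realization. Sufficiency extends to bounded solutions of nonlinear loops (Theorem~\ref{thm:priority}).
\item For passive, possibly time-varying loops tracking feasible references, we classify the memoryless rules of this kind that preserve convergence. Euclidean projection is the only symmetric one (Theorem~\ref{thm:passive}).
\end{itemize}
Thus, removing only the normal part of an excessive command is the one safe symmetric rule for passive loops, yet on a coupled envelope it is unsafe for general certified loops. A second-order example shows that the resulting oscillation can be attracting.

\section{Problem Formulation and Settling Realizations}
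Consider $m$ actuator channels with command $c\in\R^m$ and realized input $u\in\R^m$. Throughout, $j=\sqrt{-1}$, $\|\cdot\|_T$ is the $L^2[0,T]$ norm, and $\clip_I(s)$ is the point of a compact interval $I$ nearest to $s$.

\begin{assumption}
The joint admissible set $\U\subset\R^m$ is compact and convex, with nonempty interior.
\end{assumption}

This standing assumption covers the closure of the set used in \cite{kumar2}. For a set $S$ of channels, let $\U_S$ be the projection of $\U$ onto the coordinates in $S$. For $a\in\U_S$, define the slice
\[
\U^a\triangleq\{u_{S^c}:u\in\U,\ u_S=a\}.
\]
We use the standard fact that $u\in\inte\U$ if and only if $u_S\in\inte\U_S$ and $u_{S^c}\in\inte\U^{u_S}$ \cite[Theorem 6.8]{rockafellar}.

\begin{definition}[Settling realization]\label{def:real}
An \emph{input realization} is a system
\begin{equation}\label{eq:real}
\dot z=\Phi(z,c),\qquad u=h(z,c),\qquad z\in Z,
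\end{equation}
where $\Phi$ is locally Lipschitz and $h$ is continuous. The set $Z$ is a nonempty compact convex subset of a Euclidean space and is forward invariant under every continuous command. The realization \emph{settles}, with \emph{characteristic} $F:\R^m\to\U$, if for every constant command $c$ one has $u(t)\to F(c)$ uniformly in $z(0)\in Z$.
\end{definition}

A \emph{rule} is a continuous map $F:\R^m\to\U$. It is a settling realization in which $Z$ is a point. A rule is \emph{transparent} if $F(c)=c$ on $\U$, and \emph{symmetric} if it commutes with all permutations of the channels. Channel $k$ is \emph{autonomous} if $F_k(c)$ depends only on $c_k$. Note that Definition~\ref{def:real} requires admissibility only in steady state, which strengthens the negative results below.

Each channel is attached to its own loop,
\begin{equation}\label{eq:loop}
\dot x_k=A_kx_k+b_k(u_k-v_k),\qquad c_k=v_k-\ell_k^\top x_k .
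\end{equation}
Here $x_k$ is the regulation error, and the \emph{load} $v\in\R^m$ is the constant input needed at zero error. The load is \emph{strictly feasible} if $v\in\inte\U$. Let $H_k(s)\triangleq\ell_k^\top(sI-A_k)^{-1}b_k$.

\begin{definition}[Certified loop]
The loop \eqref{eq:loop} is \emph{certified} if $A_k$ is Hurwitz and, for some $\rho_k\in[0,1)$ and $\tau_k\ge0$,
\begin{equation}\label{eq:cert}
\inf_{\omega\in\R}\Re\bigl[(1-\rho_ke^{-j\omega\tau_k})(1+H_k(j\omega))\bigr]>0 .
\end{equation}
\end{definition}

Condition \eqref{eq:cert} is the Zames--Falb test with a single delay. Call a nondecreasing $1$-Lipschitz function $\sigma$ with $\sigma(v_k)=v_k$ a \emph{limiter}. Every $\clip_I$ with $v_k\in I$ is a limiter. The next lemma is a case of the theorem in \cite{zames}, proved here in the form we need.

\begin{lemma}\label{lem:zf}
Let a certified loop be driven by $u_k=\sigma(c_k)+w$, where $\sigma$ is a limiter. Then, for all $T$,
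\begin{equation}\label{eq:gain}
\sup_{t\le T}|x_k(t)|+\|x_k\|_T\le C\bigl(|x_k(0)|+\|w\|_T\bigr).
\end{equation}
The constant $C$ is independent of $\sigma$, and is uniform over compact families of loops with a common positive lower bound in \eqref{eq:cert}. For $w=0$, the origin is globally asymptotically stable.
\end{lemma}

\begin{proof}
Drop the index and shift $v$ to zero. Extend $c$ by zero to $t<0$, and put $a=\sigma(c)$ and $d=c-a$. Let $Q(y)\triangleq\int_0^y\sigma(s)(1-\sigma'(s))\,ds\ge0$. For all real $y$ and $\tilde y$,
\[
\int_{\tilde y}^{y}\bigl(\sigma(y)-\sigma(s)\bigr)\bigl(1-\sigma'(s)\bigr)\,ds\ge0 .
\]
Hence $a(t)[d(t)-d(t-\tau)]\ge Q(c(t))-Q(c(t-\tau))$, and the right side has a nonnegative integral over $[0,T]$. Also $ad\ge0$. The operator $(Md)(t)\triangleq d(t)-\rho d(t-\tau)$ therefore satisfies $\int_0^Ta\,Md\ge0$.

Now $d=-(1+H)a-r$, where $r=\ell^\top e^{At}x(0)+Hw$. Let $\delta$ be the infimum in \eqref{eq:cert}. Causality and Parseval's identity give
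\[
\delta\|a\|_T^2\le\int_0^Ta\,M(1+H)a\le2\|a\|_T\|r\|_T .
\]
Since $A$ is Hurwitz, \eqref{eq:gain} follows with the stated uniformity. If $w=0$, then $x$ and $\dot x$ are square integrable, so $x\to0$.
\end{proof}

\begin{problem}[Stability-Preserving Capacity Sharing]\label{prob}
Determine the transparent rules that are the characteristic of a settling realization with the following property. For every strictly feasible load and every choice of certified loops, each solution of \eqref{eq:real}--\eqref{eq:loop} satisfies $x_k(t)\to0$ for all $k$.
\end{problem}

\section{Stability-Preserving Capacity Sharing}
Two lemmas precede the oscillation theorem. The first shows that slow commands see only the characteristic.

\begin{lemma}\label{lem:slow}
The characteristic of a settling realization is continuous. For every compact $\Xi\subset\R^m$ and $\delta>0$, there are $T,\nu>0$ such that every $\nu$-Lipschitz command with values in $\Xi$ gives $|u(t)-F(c(t))|\le\delta$ for all $t\ge T$ and $z(0)\in Z$.
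\end{lemma}

\begin{proof}
Given $c^*$, choose $T^*>0$ so that the constant command $c^*$ gives $|u(T^*)-F(c^*)|\le\delta/4$ from every initial state. By continuous dependence and compactness of $Z$, there is $r^*>0$ such that $|u(t)-F(c^*)|\le\delta/2$ whenever the command stays within $2r^*$ of $c^*$ on $[t-T^*,t]$. Taking a constant command $c$ and letting $t\to\infty$ yields $|F(c)-F(c^*)|\le\delta/2$ for $|c-c^*|\le2r^*$. Thus $F$ is continuous. Finally, cover $\Xi$ by finitely many open balls with centers $c^*$ and radii $r^*$, and take $T=\max T^*$ and $\nu=\min r^*/T^*$.
\end{proof}

A static scalar nonlinearity produces no phase shift on independent tones. The second lemma shows that any dependence between channels does produce one, even if it occurs only far from the load.

\begin{lemma}[Coupling produces phase shifts]\label{lem:tones}
Let $F$ be a rule, and let $D$ be a nonempty set of nonautonomous channels. For every $v$ outside a closed set of measure zero, there are vectors $\alpha^1,\dots,\alpha^N\in\C^m$ without zero entries such that
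\begin{equation}\label{eq:kappa}
\kappa^0_{ki}\triangleq\frac{2}{\alpha^i_k}\,
\E\Bigl[F_k\Bigl(v+\sum_{l=1}^N\Re(\alpha^le^{j\theta_l})\Bigr)e^{-j\theta_i}\Bigr]\notin\R
\end{equation}
for all $k\in D$ and $i\le N$. Here the angles $\theta_i$ are independent and uniform on $[0,2\pi]$.
\end{lemma}

\begin{proof}
\textit{Gaussian smoothing.}
Let $X$ be a standard Gaussian vector in $\R^m$. Since $F$ is bounded, $v\mapsto\E F(v+X)$ is real analytic, with Jacobian
\[
J(v)=\E[F(v+X)X^\top].
\]
Suppose that $J_{kl}\equiv0$ for all $l\ne k$. For any $y$ with $y_k=0$, the bounded continuous function $F_k(\cdot+y)-F_k$ then has zero Gaussian convolution. It vanishes by uniqueness of the Laplace transform, so channel $k$ is autonomous. Each row $k\in D$ of $J$ therefore has an off-diagonal entry that is not identically zero. Fix $v$ outside the zero sets of these entries, which are closed and have measure zero.

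\textit{Choice of directions.}
For $p=1,\dots,m$, define $a^p\in\C^m$ by
\[
a^p_l\triangleq\sqrt{2/m}\;e^{j(\phi_l+2\pi pl/m)} .
\]
Then $\sum_pa^p(a^p)^*=2I$ for all real $\phi_1,\dots,\phi_m$. Moreover,
\begin{equation}\label{eq:im}
\Im\frac{(Ja^p)_k}{a^p_k}=\sum_{l\ne k}J_{kl}\sin\Bigl(\phi_l-\phi_k+\frac{2\pi p(l-k)}{m}\Bigr).
\end{equation}
For $k\in D$ this is a nonzero trigonometric polynomial in $\phi$. Choose $\phi$ so that none of these finitely many polynomials vanishes.

\textit{Passage to finitely many tones.}
Take $N=mn$, and let the list $(\alpha^i)$ consist of $n$ copies of each $a^p/\sqrt n$. Let $Y_p^n$ be $n^{-1/2}$ times the sum of $e^{j\theta_i}$ over the copies of $a^p$, and put $X^n=\sum_p\Re(a^pY^n_p)$. If $i$ indexes a copy of $a^p$, symmetry among the copies gives
\begin{equation}\label{eq:copy}
\kappa^0_{ki}=2\,\E\bigl[F_k(v+X^n)\overline{Y^n_p}\bigr]/a^p_k .
\end{equation}
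By the central limit theorem, $(Y_p^n)_p$ converges in law to independent circular complex Gaussians $(Y_p)_p$ with $\E|Y_p|^2=1$. The limit $X=\sum_p\Re(a^pY_p)$ is standard Gaussian, and $\E[X\overline{Y_p}]=a^p/2$. Hence $\E[\overline{Y_p}\mid X]=X^\top a^p/2$. The integrands in \eqref{eq:copy} are continuous functions of $(Y_p^n)_p$ with bounded second moments, so their expectations converge. Thus $\kappa^0_{ki}\to(Ja^p)_k/a^p_k$. By the choice of $\phi$ in \eqref{eq:im}, every sufficiently large $n$ gives \eqref{eq:kappa}.
\end{proof}

\begin{theorem}[Oscillation]\label{thm:osc}
Let a realization settle with characteristic $F$. For every load $v$ outside a closed set of measure zero, the following hold.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If no channel is autonomous, there are certified loops such that \eqref{eq:real}--\eqref{eq:loop} has a periodic solution on which every $c_k$ is nonconstant.
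\item If some channel is not autonomous, there are a plant and a feedback
\begin{equation}\label{eq:plant}
\dot x=Ax+b\,g^\top(u-v),\qquad c=v-Kx,
\end{equation}
with $A$ Hurwitz, $(A,b)$ controllable and all $g_k\ne0$, that have two properties. The origin is globally asymptotically stable under all channel-wise limiters $u_k=\sigma_k(c_k)$. The interconnection with \eqref{eq:real} has a periodic solution on which $x$ is nonconstant.
\end{enumerate}
In both cases the state and input matrices can be taken arbitrarily small, with the order and the feedback gains fixed.
\end{theorem}

In controller canonical coordinates, \eqref{eq:plant} is a multi-input strict-feedback system of the class studied in \cite{kumar2}. The last assertion shows that making the realization much faster than the loops does not remove the oscillation.

\begin{proof}
Let $D$ contain all channels in case (a), and one nonautonomous channel $k_0$ in case (b). Take $v$, $\alpha^i$ and $\kappa^0_{ki}$ from Lemma~\ref{lem:tones}.

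\textit{Step 1: Multiplier values.}
For $\kappa\in\C\setminus\R$, define
\[
q\triangleq j\sgn(\Im\kappa),\quad p\triangleq-q\kappa,\quad R_\kappa(s)\triangleq\frac{q}{s+p}.
\]
Then $\Re p=|\Im\kappa|>0$. The points $1+R_\kappa(j\omega)$ lie on the circle of radius $\varrho=1/(2\Re p)$ centered at $1+q\varrho$. Consequently,
\[
\Re\bigl[e^{-q\vartheta}(1+R_\kappa(j\omega))\bigr]\ge\cos\vartheta-\varrho(1-\sin\vartheta),
\]
which is positive for $\vartheta$ slightly below $\pi/2$. As $\psi$ ranges over $(0,2\pi)$, the argument of $1-e^{-j\psi}$ takes every value in $(-\pi/2,\pi/2)$. By continuity, we can choose angles $\psi_{ki}$ and numbers $\rho\in(0,1)$, $\delta>0$ with the following property. The closed discs $\mathcal D_{ki}$ of radius $\delta$ about $\kappa^0_{ki}$ miss the real axis, and
\begin{equation}\label{eq:local}
\Re\bigl[(1-\rho e^{-j\psi})(1+R_\kappa(j\omega))\bigr]\ge\delta
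\end{equation}
for all $\omega\in\R$, $\kappa\in\mathcal D_{ki}$ and $|\psi-\psi_{ki}|\le\delta$.

\textit{Step 2: Frequencies.}
For an integer $\Lambda\ge2$, put $\omega_i=\Lambda^i$ and
\begin{align*}
c^0(t)&\triangleq v+\textstyle\sum_i\Re(\alpha^ie^{j\omega_it}),\\
[w]_i&\triangleq\frac1\pi\int_0^{2\pi}w(t)e^{-j\omega_it}\,dt .
\end{align*}
For each nonzero integer vector $(n_i)$, one has $\sum_in_i\Lambda^i\ne0$ once $\Lambda$ is large. By Weyl's criterion, the curve $(\omega_1t,\dots,\omega_Nt)$, $t\in[0,2\pi]$, becomes uniformly distributed on the torus as $\Lambda\to\infty$. Fix $\Lambda$ so large that
\begin{equation}\label{eq:near}
\bigl|[F_k(c^0)]_i/\alpha^i_k-\kappa^0_{ki}\bigr|\le\delta/2,\quad k\in D,\ i\le N,
\end{equation}
and that each $k\in D$ has a delay $\tau_k\in[0,2\pi]$ for which every $\omega_i\tau_k$ is within $\delta$ of $\psi_{ki}$ modulo $2\pi$.

\textit{Step 3: Resonator banks.}
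Fix $k\in D$, a small $\eta>0$, and any parameters $\kappa_i\in\mathcal D_{ki}$, with associated $p_i,q_i$. Consider the system with real input $w$ and complex states
\begin{equation}\label{eq:bank}
\dot x_{ki}=(j\omega_i-\eta p_i)x_{ki}+2\eta q_iw,\quad i=1,\dots,N .
\end{equation}
As a real system of order $2N$ it is Hurwitz. For small $\eta$ it is controllable, since its eigenvalues are distinct and all $q_i\ne0$. Its transfer function to the output $\sum_i\Re x_{ki}$ is
\begin{equation}\label{eq:tf}
H_k(s)=\sum_i\Bigl[R_{\kappa_i}\Bigl(\frac{s-j\omega_i}{\eta}\Bigr)+\frac{\eta\bar q_i}{s+j\omega_i+\eta\bar p_i}\Bigr].
\end{equation}
All estimates in this step are uniform in the $\kappa_i$.

First, the bank is certified for small $\eta$. By conjugate symmetry it suffices to take $s=j\omega$ with $\omega\ge0$. The second terms in \eqref{eq:tf} are then $O(\eta)$. The $i$th first term is bounded, and it is $O(\sqrt\eta)$ unless $|\omega-\omega_i|\le\sqrt\eta$. In that window, $e^{-j\omega\tau_k}=e^{-j\omega_i\tau_k}+O(\sqrt\eta)$, so \eqref{eq:local} applies. Hence the infimum in \eqref{eq:cert}, with $\rho_k=\rho$, is at least $\min\{\delta,1-\rho\}-O(\sqrt\eta)$.

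Second, let $w$ be measurable and $2\pi$-periodic, with $|w|\le W$ and $[w]_i=\kappa_i\alpha^i_k$ for all $i$. We claim that the unique periodic solution of \eqref{eq:bank} satisfies
\begin{equation}\label{eq:resp}
x_{ki}=-\alpha^i_ke^{j\omega_it}+\xi_i,\quad\|\xi_i\|_\infty+\|\dot\xi_i\|_\infty\le C_W\eta .
\end{equation}
Indeed, since $p_i+q_i\kappa_i=0$, the remainder $\xi_i$ solves \eqref{eq:bank} with input $w-\frac12[w]_ie^{j\omega_it}$. This input has no component at frequency $\omega_i$. At any other integer frequency $n$, the Fourier coefficients satisfy
\[
|\hat\xi_i(n)|=\frac{2\eta|\hat w(n)|}{|j(n-\omega_i)+\eta p_i|}\le\frac{4\eta|\hat w(n)|}{|n-\omega_i|},
\]
provided that $\eta|p_i|\le1/2$. The Cauchy--Schwarz inequality gives $\|\xi_i\|_\infty=O(\eta)$. The differential equation then gives the same bound for $\dot\xi_i$.

\textit{Step 4: Closing the loop.}
We work in a slow time in which the realization reads $\varepsilon\dot z=\Phi(z,c)$. Let $\mathcal C$ be the set of $2\pi$-periodic commands $c$ for which both the supremum norm and the Lipschitz constant of $c-c^0$ are at most $r$. This set is convex and compact in the supremum norm.

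Given $(c,z_0)\in\mathcal C\times Z$, run the realization from $z_0$ over $[0,2\pi]$. In case (a), put $w_k=u_k-v_k$. In case (b), put $w_{k_0}=g^\top(u-v)$, where $g_{k_0}=1$ and the other entries of $g$ equal $\gamma\in(0,1]$. Extend these signals periodically from $[0,2\pi)$. They have a common bound $W$, independent of $\varepsilon$ and $\gamma$.

By Lemma~\ref{lem:slow}, $\int_0^{2\pi}|u-F(c)|\,dt\to0$ as $\varepsilon\to0$, uniformly on $\mathcal C\times Z$. In view of \eqref{eq:near} and the continuity of $F$, we can fix $0<r<\frac12\min|\alpha^i_k|$ and then $\varepsilon_0,\gamma_0>0$ so that
\begin{equation}\label{eq:tune}
\kappa_{ki}(c,z_0)\triangleq[w_k]_i/\alpha^i_k\in\mathcal D_{ki}
\end{equation}
whenever $\varepsilon\le\varepsilon_0$ and $\gamma\le\gamma_0$. These choices do not involve $\eta$.

For each $k\in D$, let $(x_{ki})_i$ be the periodic response to $w_k$ of the bank with parameters \eqref{eq:tune}. Define a new command by
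\begin{equation}\label{eq:new}
\tilde c_l=
\begin{cases}
v_l-\sum_i\Re x_{li},&\text{in case (a)},\\[2pt]
v_l-\sum_i\Re\bigl(\alpha^i_lx_{k_0i}/\alpha^i_{k_0}\bigr),&\text{in case (b)}.
\end{cases}
\end{equation}
By \eqref{eq:resp}, $\tilde c-c^0$ and its derivative are $O(\eta)$. Fix $\eta$ so small that $\tilde c\in\mathcal C$ and all the banks are controllable and certified with a common margin.

The map $(c,z_0)\mapsto(\tilde c,z(2\pi))$ sends $\mathcal C\times Z$ into itself. It is continuous, since $u$, the parameters \eqref{eq:tune}, and the periodic response of \eqref{eq:bank} depend continuously on their data. By Schauder's theorem it has a fixed point. Freeze the bank parameters at their values there. Then $z$, $u$ and the bank states form an exact periodic solution of a time-invariant interconnection, whose linear feedback is \eqref{eq:new}. Each $c_k$ is nonconstant, because $|[c_k]_i-\alpha^i_k|\le2r<|\alpha^i_k|$.

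Returning to the original time multiplies the state and input matrices by $\varepsilon$ and divides the delays by $\varepsilon$. Since any $\varepsilon\le\varepsilon_0$ is allowed, this proves (a) and the last assertion.

\textit{Step 5: Channel-wise stability in case (b).}
Under channel-wise limiters, the system is the certified loop $k_0$ with the additive input $w=\gamma\sum_{l\ne k_0}(\sigma_l(c_l)-v_l)$. This input satisfies $|w|\le\gamma C'|x|$ for a fixed $C'$. For the chosen $\eta$, the banks form a compact family in slow time, so the constant $C$ of Lemma~\ref{lem:zf} does not depend on the fixed point. Choose $\gamma\le\gamma_0$ with $\gamma CC'\le1/2$. Then \eqref{eq:gain} gives $\sup_{t\le T}|x(t)|+\|x\|_T\le2C|x(0)|$ for all $T$. Global asymptotic stability follows as in Lemma~\ref{lem:zf}.
\end{proof}

\begin{corollary}\label{cor:box}
Let a realization settle with characteristic $F$. Suppose that one of the following holds for all strictly feasible loads:
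\begin{enumerate}[label=\emph{(\roman*)}]
\item $F$ is symmetric and no oscillation as in Theorem~\ref{thm:osc}(a) exists;
\item no oscillation as in Theorem~\ref{thm:osc}(b) exists.
\end{enumerate}
Then the range of $F$ is a product of intervals. If $F$ is transparent, $\U$ is therefore a box. If $\U$ is the unit ball and (i) holds, then $|F_k|\le1/\sqrt m$ for all $k$.
\end{corollary}

\begin{proof}
Since $\inte\U$ has positive measure, Theorem~\ref{thm:osc} applies. Under (ii), every channel is autonomous. Under (i), one channel is autonomous, and symmetry gives $F_k(c)=\sigma(c_k)$ for all $k$ with a common function $\sigma$. For the ball, equal commands give $m\sigma^2\le1$.
\end{proof}

\begin{remark}[Application to AJ-APIR]
The realization of \cite{kumar2} is $\dot u=\mathbf G(u)c-p_2u$, with
\[
\mathbf G=G_\perp\mathbf n\mathbf n^\top+G_\parallel(I-\mathbf n\mathbf n^\top),\quad\mathbf n=\nabla\varphi/|\nabla\varphi| .
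\]
Both gains are positive where $\varphi<0$ in the open actuator box. On the part $\Sigma$ of $\{\varphi=0\}$ inside that box, only $G_\perp$ vanishes. Suppose that $m\ge2$, that $\varphi$ is strictly convex with $\varphi(0)<0$, and that $\Sigma\ne\emptyset$. If the realization is settling in the sense of Definition~\ref{def:real}, then it has no autonomous channel, so Theorem~\ref{thm:osc} applies.

To see this, note that an interior point $u$ is an equilibrium for $c=p_2\mathbf G(u)^{-1}u$, so $F(c)=u$. Let $u$ tend along a segment to $u^*\in\Sigma$ with $\mathbf n_k(u^*)>0$. Since $\mathbf n(u^*)^\top u^*>0$, we have $c_k\to+\infty$. If $F_k(c)=\sigma(c_k)$, it follows that $u_k^*=\lim_{s\to\infty}\sigma(s)$. Thus $u_k$ is constant on an open piece of $\Sigma$, contrary to strict convexity. The case $\mathbf n_k(u^*)<0$ is the same, and strict convexity also excludes $\mathbf n_k\equiv0$ on $\Sigma$. There is no conflict with \cite{kumar2}, where the controller is designed for the realization.
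\end{remark}

We next solve Problem~\ref{prob}. Suppose that a transparent rule satisfies $F_S(c)=a$ whenever $c_S=a$, for some $a\in\inte\U_S$. Then $F^a(c_{S^c})\triangleq F_{S^c}(a,c_{S^c})$ is a transparent rule on the slice $\U^a$.

\begin{definition}[Priority rule]
A transparent rule is a \emph{priority rule} if it has a \emph{first channel} $k$ with
\[
F_k(c)=\clip_{\U_k}(c_k)\quad\text{for all }c\in\R^m
\]
and, when $m>1$, the reduced rule $F^a$ is a priority rule on $\U^a$ for every $a\in\inte\U_k$.
\end{definition}

Sufficiency holds for a much larger class of loops. Consider $\dot x_k=f_k(x_k,u_k)$ and $c_k=\mu_k(x_k)$, with locally Lipschitz data, $f_k(0,v_k)=0$ and $\mu_k(0)=v_k$. Call this loop \emph{saturation tolerant} if its origin is globally asymptotically stable under $u_k=\clip_I(c_k)$ for every compact interval $I$ with $v_k\in\inte I$.

\begin{theorem}[Priority]\label{thm:priority}
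For a transparent rule $F$, the following are equivalent.
\begin{enumerate}[label=\emph{(\roman*)}]
\item $F$ is a priority rule.
\item For every strictly feasible constant load and all saturation-tolerant loops, the origin is stable under $u=F(c)$ and attracts every bounded solution.
\item $F$ is the characteristic of a settling realization with the property in Problem~\ref{prob}.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{(i) implies (ii).}
Near the origin $F(c)=c$, so the loops are decoupled and the origin is stable. Consider a bounded solution. The first channel is clipped to a fixed interval whose interior contains its load, so its state tends to zero.

Suppose that the states have converged for a set $S$ of channels, obtained by successively removing first channels and fixing their commands at their loads. Let $k$ be a first channel of $F^{v_S}$. Since $c_S(t)\to v_S$ and $F$ is uniformly continuous on bounded sets,
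\[
u_k(t)=\clip_I(c_k(t))+o(1),\qquad I=(\U^{v_S})_k,
\]
and $v_k\in\inte I$. A bounded solution of a globally asymptotically stable system, perturbed by an input that tends to zero, converges to the equilibrium \cite{sontag}. Hence $x_k\to0$, and induction gives (ii).

\textit{(ii) implies (iii).}
Use the memoryless realization $u=F(c)$. Certified loops are saturation tolerant by Lemma~\ref{lem:zf}. Their solutions are bounded because $A_k$ is Hurwitz and $u$ is bounded.

\textit{(iii) implies (i).}
We argue by induction on $m$. There is an autonomous channel $k$, trivially if $m=1$ and by Theorem~\ref{thm:osc}(a) otherwise. Write $F_k(c)=\sigma(c_k)$ and $\U_k=[\underline u,\overline u]$. The continuous function $\sigma$ takes values in $\U_k$ and is the identity there.

Suppose that $\sigma$ is not constant on $[\overline u,\infty)$. Then some $y>\overline u$ satisfies $\underline u<\sigma(y)<\overline u$. Choose $v\in\inte\U$ with $\sigma(y)<v_k<\overline u$, and take scalar loop data
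\[
A_k=-1,\qquad b_k=1,\qquad\ell_k=\frac{y-v_k}{v_k-\sigma(y)}>0 .
\]
Give every other channel the trivial loop $A_l=-1$, $b_l=\ell_l=0$. All these loops are certified with $\rho=0$. Apply the constant command with $c_k=y$ and $c_l=v_l$ for $l\ne k$. By Brouwer's theorem the realization has a rest point in $Z$, and its output there is $F(c)$. Together with $x_k=\sigma(y)-v_k\ne0$ and $x_l=0$, this is a closed-loop equilibrium, which contradicts (iii). The half-line below $\underline u$ is treated in the same way. Thus $\sigma=\clip_{\U_k}$.

If $m>1$, fix $a\in\inte\U_k$. Setting $c_k=a$ and discarding $u_k$ gives a settling realization with $m-1$ channels and characteristic $F^a$. It inherits the property in (iii), as one sees by attaching the trivial loop with load $a$ to channel $k$. By induction, $F^a$ is a priority rule.
\end{proof}

Each ordering of the channels defines a \emph{serial map}. It visits the channels in that order and clips each command to the interval of values that are compatible with $\U$ and with the inputs already assigned.

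\begin{corollary}\label{cor:count}
If $\U$ is the intersection of a closed box and a strictly convex body, every serial map is a priority rule. If $\U$ is itself strictly convex, there are exactly $m!$ priority rules, namely the serial maps. If $\U$ is the unit ball and $m\ge2$, none of them is locally Lipschitz.
\end{corollary}

\begin{proof}
\textit{Existence.}
Only continuity needs proof, and it suffices that $\U^a$ depend continuously on $a\in\U_S$. Upper semicontinuity follows from compactness, and settles the case in which $\U^a$ is a point. Otherwise, the points $y$ for which $(a,y)$ is interior to the strictly convex body are dense in $\U^a$. Each such $y$ belongs to $\U^{a'}$ for all $a'\in\U_S$ near $a$. This proves lower semicontinuity.

\textit{Counting.}
Let $\U$ be strictly convex. If two orderings gave the same map, then on some strictly convex slice two distinct channels $k,l$ would both be first. Taking $c_k$ large and varying $c_l$ would give several maximizers of $u_k$ on that slice, which is impossible. Hence the serial maps are distinct.

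Now let $F$ be a priority rule with first channel $k$. By induction on $m$, each $F^a$ with $a\in\inte\U_k$ is serial for a unique ordering. The sets of $a$ belonging to the different orderings are relatively closed and partition an interval, so only one ordering occurs. If $c_k\notin\inte\U_k$, then $F_k(c)$ is an endpoint of $\U_k$, over which the slice is a point. Thus $F$ is serial.

\textit{Regularity.}
On the ball, with channel $1$ first, $F$ fixes $(\sqrt{1-s^2},s,0,\dots,0)$ and sends $(1,s,0,\dots,0)$ to $(1,0,\dots,0)$. These commands are at most $s^2$ apart, while their images are at least $|s|$ apart.
\end{proof}

A stronger certificate permits a more even division of the capacity. We now let the load $v(t)$ vary, as the feedforward input does in a tracking problem.

\begin{definition}[Passive loop]
A loop $\dot x_k=f_k(t,x_k,u_k)$, $c_k=\mu_k(t,x_k)$ with continuous data is \emph{passive} about $v_k(t)$ if there are $C,\lambda>0$ and a $C^1$ function $V_k(t,x_k)$ such that $|c_k-v_k|\le C|x_k|$, $|x_k|^2/C\le V_k\le C|x_k|^2$, and
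\begin{equation}\label{eq:passive}
\dot V_k\le-\lambda V_k+(u_k-v_k)(u_k-c_k)
\end{equation}
for all $t$, $x_k$ and $u_k$.
\end{definition}

Inequality \eqref{eq:passive} is the dissipation form of the circle criterion, which for the loops \eqref{eq:loop} is \eqref{eq:cert} with $\rho_k=0$.

\begin{definition}[Lexicographic projection]\label{def:lex}
A transparent rule is a \emph{lexicographic projection} if there are an ordered partition $S_1,\dots,S_r$ of the channels and weights $w_k>0$ with the following property. For each $i$, put $P=S_1\cup\dots\cup S_{i-1}$. Whenever $c_P\in\inte\U_P$, the vector $F_{S_i}(c)$ is the minimizer of
\[
\textstyle\sum_{k\in S_i}w_k(u_k-c_k)^2
\]
over $\{u_{S_i}:u\in\U,\ u_P=c_P\}$. For $i=1$, the conditions involving $P$ are void.
\end{definition}

\begin{theorem}[Projection]\label{thm:passive}
For a transparent rule $F$, applied as $u=F(c)$, the following are equivalent.
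\begin{enumerate}[label=\emph{(\roman*)}]
\item $F$ is a lexicographic projection.
\item For every continuous $v:[0,\infty)\to\U$ and all passive loops, every solution satisfies $x(t)\to0$.
\item The conclusion of (ii) holds for smooth periodic loads in $\inte\U$ and passive first-order linear loops with continuous periodic coefficients.
\end{enumerate}
A symmetric transparent rule has these properties if and only if it is the Euclidean projection onto $\U$.
\end{theorem}

\begin{proof}
Define $s_k(c,v)\triangleq(F_k(c)-v_k)(F_k(c)-c_k)$ and the convex set
\[
\mathcal X_P\triangleq\{(c,v):v\in\inte\U,\ c_P=v_P\}.
\]
If Definition~\ref{def:lex} holds at all levels before $i$, then $F_P(c)=c_P$ whenever $c_P\in\inte\U_P$. By the variational inequality for a projection, level $i$ then holds if and only if
\begin{equation}\label{eq:vi}
\textstyle\sum_{k\in S_i}w_ks_k(c,v)\le0\quad\text{on }\mathcal X_P .
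\end{equation}
By continuity, \eqref{eq:vi} extends to all $v\in\U$ with $c_P=v_P$.

\textit{(i) implies (ii).}
Since $u$ and $v$ are bounded, \eqref{eq:passive} gives $\dot V_k\le-\lambda V_k+C'(1+\sqrt{V_k})$, so all solutions are bounded. Suppose that the states at the levels before $i$ tend to zero. Then $c_P-v_P\to0$. By \eqref{eq:vi} and uniform continuity on bounded sets, $V=\sum_{k\in S_i}w_kV_k$ satisfies $\dot V\le-\lambda V+o(1)$, with $\lambda$ the smallest of the loop constants. Hence $V\to0$, and induction gives (ii). Clearly (ii) implies (iii).

\textit{(iii) implies (i).}
Suppose that the levels before $i$ have been constructed and that $P^c\ne\emptyset$. We claim that no convex combination of the vectors $(s_k(c,v))_{k\notin P}$, with $(c,v)\in\mathcal X_P$, has all its entries positive.

Otherwise, take a smooth periodic path $(\bar c(t),v(t))$ in $\mathcal X_P$ that dwells at the points of the combination in nearly the prescribed proportions. Along it, each $s_k$ with $k\notin P$ has positive mean. Fix such a $k$, and put $a=F_k(\bar c)-v_k$ and $y=v_k-\bar c_k$, so that $s_k=a(a+y)$. Let $E$ be the periodic solution of
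\[
\dot E=-2\eta E+a(a+y).
\]
As $\eta\downarrow0$, $2\eta E$ converges uniformly to the mean of $s_k$. Fix $\eta>0$ with $E>0$, and set $\bar x=\sqrt{2E}$. Consider the loop \eqref{eq:loop} with periodic scalar coefficients
\[
A_k=-\eta-\frac{a^2}{\bar x^2},\qquad b_k=\frac{y+2a}{\bar x},\qquad\ell_k=\frac{y}{\bar x}.
\]
For any state $x$ and input $u_k=v_k+\tilde u$, direct substitution gives
\[
x\dot x-\tilde u\,(u_k-c_k)=-\eta x^2-(ax/\bar x-\tilde u)^2 .
\]
The loop is therefore passive with $V_k=x^2/2$. Substitution also shows that $x=\bar x$ is a solution for $\tilde u=a$, with command $\bar c_k$. Give each channel in $P$ the trivial loop, which is passive and has $c_k=v_k$. The closed loop then has a nonzero periodic solution, contrary to (iii). This proves the claim.

Separating the convex hull of these vectors from the open positive orthant gives weights $w_k\ge0$, not all zero, with $\sum_{k\notin P}w_ks_k\le0$ on $\mathcal X_P$. Let $S_i$ be their support. This is \eqref{eq:vi}, and the construction ends after at most $m$ levels.

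\textit{Symmetry.}
Let $F$ be a symmetric lexicographic projection, and extend its first-level weights by zero. Then \eqref{eq:vi}, with $P=\emptyset$, holds for every permutation of these weights. Averaging gives $\sum_{k=1}^ms_k\le0$, which characterizes the Euclidean projection. Conversely, that projection is lexicographic with a single level.
\end{proof}

\begin{remark}[Direction-preserving scaling]
Let $0\in\inte\U$, and let $F$ scale inadmissible commands toward the origin until they reach $\U$. In a lexicographic projection, $F_{S_1}$ depends only on $c_{S_1}$. For this rule, $S_1$ must then contain all channels, since $F_{S_1}(c)\to0$ when any other command grows. The vector $(w_ku_k)_k$ is consequently normal to $\U$ at every boundary point $u$, so the gauge of $\U$ is a multiple of the weighted Euclidean norm. Direction-preserving scaling thus satisfies Theorem~\ref{thm:passive} only when $\U$ is a centered ellipsoid with axes along the channels.
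\end{remark}

\section{Analytical Example}
The loops in Theorem~\ref{thm:osc} may have high order, and the theorem does not assert that their periodic solution is attracting. For Euclidean projection onto a power budget, second-order loops already give an attracting cycle. Let $\U$ be the unit disc and $v=0$. Consider
\begin{equation}\label{eq:ex}
\ddot y_k+2\varepsilon\zeta\dot y_k+\bigl(1+\tfrac12\varepsilon\chi_k\bigr)y_k=\varepsilon\chi_ku_k,\quad c_k=y_k,
\end{equation}
with $\chi_1=1$, $\chi_2=-1$, $\zeta>0$ and $0<\varepsilon<2$.

Under any limiter, each loop is a damped oscillator whose restoring force has slope at least $1-\varepsilon/2$. Its energy and LaSalle's principle give global asymptotic stability. Its state is also bounded under bounded inputs. By Theorem~\ref{thm:priority} and Corollary~\ref{cor:count}, either serial rule makes the pair globally asymptotically stable.

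Now use the Euclidean projection $F(c)=c/\max\{1,|c|\}$, which here coincides with direction-preserving scaling. In the region $|y|>1$, the closed loop is the smooth system
\[
\ddot y_k+y_k=\varepsilon\Bigl[\chi_k\frac{\partial W}{\partial y_k}-2\zeta\dot y_k\Bigr],\quad W=-\frac{(|y|-2)^2}{4}.
\]
Write $y_k=\sqrt{2I_k}\cos\theta_k$, $\dot y_k=-\sqrt{2I_k}\sin\theta_k$ and $\psi=\theta_1-\theta_2$. Then
\begin{align*}
\dot I_k&=\varepsilon\bigl[\chi_kW_{\theta_k}-4\zeta I_k\sin^2\theta_k\bigr],\\
\dot\theta_k&=1-\varepsilon\bigl[\chi_kW_{I_k}+\zeta\sin2\theta_k\bigr].
\end{align*}
Let $\overline W(I_1,I_2,\psi)$ be the mean of $W$ over $\theta_2$ at fixed $\psi$. With $\theta_2$ as the fast variable, the averaged system is
\begin{equation}\label{eq:avg}
I_k'=\overline W_\psi-2\zeta I_k,\qquad\psi'=-\overline W_{I_1}-\overline W_{I_2}.
\end{equation}
The difference $I_1-I_2$ decays at rate $2\zeta$. On the plane $I_1=I_2=I$, the dynamics are $I'=\mathcal H_\psi-2\zeta I$ and $\psi'=-\mathcal H_I$, where $\mathcal H(I,\psi)\triangleq\overline W(I,I,\psi)$. There $|y|^2=2I[1+\cos\psi\cos(\theta_1+\theta_2)]$, so that, up to cubic terms,
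\[
\mathcal H=-\tfrac1{16}(I-2)^2-\tfrac18(\psi-\tfrac\pi2)^2 .
\]

For $\zeta=0$, the point $(2,\pi/2)$ is an equilibrium with Jacobian determinant $1/32$. It persists for small $\zeta>0$, with positive determinant and trace $-2\zeta$. It is then an exponentially stable equilibrium of \eqref{eq:avg}. By the averaging theorem \cite[Theorem 10.4]{khalil}, such an equilibrium gives a nearby exponentially stable periodic solution for all sufficiently small $\varepsilon$. Hence, for each small $\zeta>0$ and all sufficiently small $\varepsilon$, system \eqref{eq:ex} has an orbitally exponentially stable limit cycle with $|c|$ close to $2$. Along it $|u(t)|\equiv1$. The input circulates around the capacity boundary at full power, although the load is zero.

\section{Conclusions}
This paper characterized the ways of enforcing a convex joint capacity constraint that preserve channel-wise stability guarantees. Among settling realizations with a transparent characteristic, convergence of all independent certified loops at all strictly feasible constant loads requires strict priority in steady state, and memoryless priority rules achieve it. When the channels may act on a common plant, no such realization preserves every channel-wise guarantee unless the envelope is a box. For passive, possibly time-varying loops, the safe transparent memoryless rules are exactly the lexicographic weighted projections. The results do not cover hybrid or multistable realizations. It also remains open whether time-invariant loops suffice for the necessity part of Theorem~\ref{thm:passive}.

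\end{document}
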